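\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\xs}{x^\star}

\title{Minimax Regret and Effective Resistance for Bandits with Cross-Arm Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arms that are pulled in the same batch often share a latent environment, so that their differences are less noisy than their rewards. We determine how much regret this saves. Suppose that each batch contains at least two pulls, the mean differences are bounded and constant in time, and the variances of pairwise reward differences are bounded by a given variogram. We prove that, up to universal constants and an additive term logarithmic in $n$, the minimax regret over $n$ pulls is $\sqrt{n\cR}$. Here $\cR$ is the least cost of an electrical network on the arms in which all effective resistances are at most one. The result holds for every variogram, needs only second moments, and has no logarithm of the number of arms in its leading term. The optimal policy is obtained from a minimax theorem and is not shown to be computationally efficient. For testing several treatments against a control at a small margin, one design attains the optimal orders of both sample size and inferior arm exposure. Finally, the formula fails when the means may react to the history. For $d$ arms on a planar grid, batches of two and long horizons, the regret is then larger by a factor of order at least $\sqrt{\log\log d}$.
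\end{abstract}

\section{Introduction}

Many adaptive experiments assign several treatments at once, to matched subjects, to users who arrive together, or to simulation runs with a common seed. The outcomes within a batch are then dependent, and comparing them removes shared noise. A basic question is how far this can reduce the reward lost to inferior treatments.

For $d$ arms with bounded rewards and one pull per stage, the minimax regret over $n$ pulls has order $\sqrt{nd}$. This holds for both stochastic and adversarial rewards \citep{AB09}. Dependence has mostly been studied for selection, where inferior pulls carry no extra cost. Examples are procedures with common random numbers \citep{NM95,KN01} and selection from noisy differences on a graph \citep{DGM11}. \citet{SBV23} bound the cost of identifying the best arm through the variances of pairwise differences, and leave lower bounds for general covariances open. For cumulative regret with an additional observation, \citet{TS18} obtain bounds that scale with the range of the losses within a round and are tight up to $\sqrt{\log d}$. \citet{Eld26} replace $d$ by an effective number of arms when the losses are compatible with a given tree.

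Our starting point is the work of \citet{YYJ26}. They introduce a batched model with a latent joint reward vector, prove limit theorems for an urn allocation rule, and score sequential tests by an index that adds sample size and inferior arm exposure. Positive correlation lowers both quantities in their simulations. In their theory, however, a suboptimal arm $k$ receives of order $n^{\mu_k/\mu^*}$ pulls, and the exponent does not involve the covariance. This leaves open what an allocation rule could gain from the dependence.

We answer this question in the minimax sense, using their sampling model. Table~\ref{tab1} compares the settings. The contributions are as follows.

(i) For constant mean differences and every variogram, we show that the minimax regret has order $\sqrt{n\cR}$ at long horizons, with universal constants (Theorem~\ref{main}). The constant $\cR$ solves a semidefinite program. For a fixed noise law, the same order is attained without knowing the variogram (Corollary~\ref{unknown}).

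(ii) We show that dependence separates stochastic rewards from history-dependent ones. On a planar grid with batches of two, the regret has order $\sqrt{n\log d}$ in the first case and at least $\sqrt{n\log d\,\log\log d}$ in the second (Theorem~\ref{sep}).

(iii) For tests against a control at a small margin, we find the minimax order of the loss index, and attain it for all weights by one design (Theorem~\ref{test}).

The main tool for (i) is a covering bound for truncated Green functions that holds on every finite network and does not depend on its size (Lemma~\ref{cover}).

Section~\ref{sec2} defines the model and the constant $\cR$. Section~\ref{sec3} states the regret theory, Section~\ref{sec4} treats sequential tests, and Section~\ref{sec5} discusses limitations. The appendices contain all proofs.

\begin{table}[h]
\centering\footnotesize
\caption{Settings of related results.}\label{tab1}
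\begin{tabular}{llll}
\toprule
 & Structure across arms & Rewards & Subject\\
\midrule
\citet{AB09} & none & bounded & minimax regret\\
\citet{TS18} & common range & bounded & regret\\
\citet{SBV23} & any covariance & bounded or Gaussian & selection\\
\citet{Eld26} & tree & bounded & regret\\
\citet{YYJ26} & any covariance & three moments & limit laws for an urn\\
This paper & any variogram & two moments & minimax regret\\
\bottomrule
\end{tabular}
\end{table}

\section{Batched Bandit Process and Resistance Constant}\label{sec2}

\subsection{The Process}

There are $d\ge2$ arms, indexed by $[1:d]$, and each stage consists of $N\ge2$ pulls. At stage $t$, latent vectors $(\xi_{t1,q},\dots,\xi_{td,q})$, $q\in[1:N]$, are drawn independently from a law $P_t$, and independently of earlier stages. Using past observations, the policy chooses counts $X_{tk}$ with $\sum_kX_{tk}=N$. It then observes $\xi_{tk,q}$ for $q\le X_{tk}$. Thus the $q$th pulls of different arms are coupled. We call the sequence $(P_t)_{t\ge1}$ an \emph{environment}.

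A \emph{variogram} is an array $v_{ij}=|z_i-z_j|^2$, where $z_1,\dots,z_d$ are distinct points of a Euclidean space. Equivalently, $v_{ij}=\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}>0$ for $i\ne j$, for some covariance matrix $\Sigma$.

\begin{assumption}\label{a1}
There is $\mu\in\mathbb R^d$ with $\osc(\mu):=\max_k\mu_k-\min_k\mu_k\le D$ such that $\E(\xi_{ti,q}-\xi_{tj,q})=\mu_i-\mu_j$ for all $t,i,j$.
\end{assumption}

\begin{assumption}\label{a2}
$\mathrm{Var}(\xi_{ti,q}-\xi_{tj,q})\le v_{ij}$ for all $t,i,j$.
\end{assumption}

Let $\cP(v,D)$ be the class of these environments. The laws may change with $t$, and a trend common to all arms is unrestricted. Strongly correlated arms need not have similar means. With $\Delta_k=\max_i\mu_i-\mu_k$, the regret over $T$ stages, or $n=NT$ pulls, is
\[
\Reg=\E\sum_{t\le T}\sum_k\Delta_kX_{tk}.
\]
Throughout, $c$ and $C$ without indices denote positive universal constants.

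\subsection{The Resistance Constant}

A \emph{network} assigns a conductance $c_e\ge0$ to each pair $e=\{i,j\}$ of arms, and its edges are the pairs with $c_e>0$. Orient each pair and write $\nabla_eg=g_i-g_j$. The energy of $g$ is $\cE(g)=\sum_ec_e(\nabla_eg)^2$. The effective resistance between $i$ and $j$ is $\sup_g(g_i-g_j)^2/\cE(g)$. Define
\[
\cR=\cR(v)=\min\Big\{\sum_ec_ev_e:\ \text{all effective resistances are at most }1\Big\}.
\]
The constraints say that the Laplacian dominates $(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$ for all $i,j$, so this is a semidefinite program. Its statistical meaning is classical in block designs \citep{BC09}. If pair $e$ is compared $c_ev_e$ times, then least squares estimates each mean difference with variance at most the corresponding resistance.

The dual form below is an instance of a duality of Assouad; see \citet{Tal90}.

\begin{lemma}\label{dual}
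$\cR$ is the maximum of $\E\,\osc(Y)^2$ over random vectors with $\E(Y_i-Y_j)^2\le v_{ij}$ for all $i,j$. It is attained by $Y=\sqrt{\cR}\,g$, where $g$ takes finitely many values, $g_1=0$ and $\osc(g)=1$. In particular, $\cR\ge\max_{ij}v_{ij}$.
\end{lemma}

\begin{lemma}\label{examples}
The constant $\cR$ has the following orders.
\begin{itemize}
\item If $v_{ij}=\sigma_i^2+\sigma_j^2$, then $\cR\asymp\sum_k\sigma_k^2$. A common variance $\sigma^2$ and a common correlation $\rho<1$ give $\cR\asymp d\sigma^2(1-\rho)$.
\item If $v_{ij}=|i-j|/d$, as for Brownian noise over ordered doses, then $\cR\asymp\log^2d$.
\item If the $z_i$ form a regular grid in $[0,1]^r$, then $\cR\asymp1$ for $r=1$, $\cR\asymp\log d$ for $r=2$, and $\cR\asymp d^{1-2/r}$ for $r\ge3$. These constants depend on $r$.
\end{itemize}
\end{lemma}

\section{Minimax Theory for Adaptive Allocation}\label{sec3}

\subsection{The Minimax Regret}

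Write $\ell_d=d\log^9(2d)$.

\begin{theorem}\label{main}
Let $v$ be any variogram, $N\ge2$, $T\ge1$ and $D>0$.

\textup{(i)} There is a policy, depending on $(v,N,T,D)$, such that in every environment of $\cP(v,D)$,
\[
\Reg\le C\sqrt{n\cR}+CND\,\ell_d\log\Big(2+\frac{nD^2}{\cR}\Big).
\]

\textup{(ii)} If $n\ge\cR/(4D^2)$, then every policy has $\Reg\ge\frac18\sqrt{n\cR}$ in some i.i.d.\ Gaussian environment of $\cP(v,D)$.
\end{theorem}

For all large $T$, the ratio of the minimax regret to $\sqrt{n\cR}$ therefore lies between two universal constants. Independent arms with unit variance give the classical order $\sqrt{nd}$. Brownian noise gives $\sqrt n\log d$, and the planar grid gives $\sqrt{n\log d}$, although the means are arbitrary. The policy in (i) uses at most two distinct arms per stage, while (ii) covers all uses of the batch. Coupling more than two arms thus gains at most a constant factor in the leading term.

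\subsection{Screening on a Network}

Finding one good arm and committing to it would give regret of order $n^{2/3}$. To reach $\sqrt n$, the policy must repeatedly discard arms while keeping the best one. The network on the survivors may spend most of its budget on a few arms, so each survivor needs its own guarantee. A union bound provides this at the price of a factor $\sqrt{\log d}$. The next result avoids that price by working with posterior moments.

A \emph{comparison} of $i$ with $j$ is a stage in which they are pulled $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$ times. We average the $\lfloor N/2\rfloor$ paired differences and round the average at random, without bias, to an adjacent point of $\sqrt{v_{ij}/N}\,\mathbb Z$. The outcome is discrete, with mean $\mu_i-\mu_j$ and variance at most $4v_{ij}/N$.

\begin{proposition}\label{screen}
Let the environment have a finitely supported prior on $\cP(v,D)$. Let $A\subseteq[1:d]$ be nonempty, let $\xs$ be its best arm (ties broken by index), and put $\delta_x=\mu_{\xs}-\mu_x$. For each $\varepsilon>0$, there is a procedure that makes boundedly many comparisons within $A$ and has the following properties. If $\cF$ denotes its data and $\rho_x=\E[\delta_x^4\mid\cF]^{1/4}$, then
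\begin{align}
\E\,\rho_{\xs}^4&\le\varepsilon^4,\label{acc}\\
\E\sum_{\text{comparisons }\{i,j\}}(\delta_i+\delta_j)&\le C\Big(\frac{\cR}{N\varepsilon^2}+\ell_d\Big)\max_{x\in A}\|\delta_x\|_2.\label{cost}
\end{align}
\end{proposition}

The idea is to write the mean of an arm as a sum of differences along the electrical current from that arm to a root. Where the currents of plausible best arms crowd onto a cheap set of edges, these edges are measured again with higher precision. The remaining parts of the currents are spread out, and Lemma~\ref{cover} shows that only a few essentially different ones pass through any vertex. An initial nonadaptive sample is enough for them.

\subsection{Unknown Dependence}

\begin{corollary}\label{unknown}
There are policies depending only on $(d,N,T,D)$ with the following property. Suppose that $\xi_{tk,q}=\mu_k+b_t+\zeta_{tk,q}$, where the noise vectors are i.i.d.\ and centered, with a fixed law that has finite variances and variogram $v$. Then
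\[
\limsup_{T\to\infty}\ \sup_{\osc(\mu)\le D,\ (b_t)}\ \frac{\Reg}{\sqrt{n\cR(v)}}\le C.
\]
\end{corollary}

\subsection{History-Dependent Means}

Now let $P_t$ depend on the earlier actions and observations, as under carryover or fatigue effects. Let $\cP^{\rm h}(v)$ consist of the environments in which Assumption~\ref{a2} holds conditionally on the past and the conditional means satisfy $|\mu_{ti}-\mu_{tj}|\le\sqrt{v_{ij}}$. Regret is measured against the best fixed arm:
\[
\Reg=\max_x\E\sum_{t\le T}\sum_kX_{tk}(\mu_{tx}-\mu_{tk}).
\]

\begin{theorem}\label{sep}
Let $N=2$ and $d=4^L$ with $L\ge C$. Let the $z_i$ be the centers of the dyadic squares of side $2^{-L}$ in $[0,1]^2$. For all sufficiently large $T$, every policy has
\[
\Reg\ge c\sqrt{n\,\cR\,\log\log d}
\]
in some environment of $\cP^{\rm h}(v)$.
\end{theorem}

The agreement of stochastic and adversarial rates for classical bandits therefore does not extend to dependent arms. In particular, Theorem~\ref{main}(i) cannot follow from an analysis that also covers $\cP^{\rm h}(v)$.

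\section{Sequential Tests with Minimal Inferior Arm Exposure}\label{sec4}

Let arm $1$ be a control, and consider
\begin{equation}\label{hyp}
H_0:\ \max_k\mu_k\le\mu_1\qquad\text{versus}\qquad H_1:\ \max_k\mu_k\ge\mu_1+\varepsilon.
\end{equation}
A design consists of a policy, a stopping time and a decision. It is \emph{$\alpha$-valid} if both error probabilities are at most $\alpha$ throughout $\cP(v,D)$. Let $\mathrm{ASN}$ be the expected number of pulls and $\Reg$ the regret until stopping. For $\lambda\ge0$, put
\[
L_\lambda=\mathrm{ASN}+\lambda\,\Reg/\varepsilon.
\]
With two arms at distance $\varepsilon$, $\Reg/\varepsilon$ is the expected number of inferior pulls, and $L_\lambda$ is the index of \citet{YYJ26}.

\begin{theorem}\label{test}
There is $\varepsilon_0=\varepsilon_0(v,N,D)>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $0<\alpha\le1/4$. Put $H=\cR\varepsilon^{-2}\log(1/\alpha)$.

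\textup{(i)} Some $\alpha$-valid design has $\mathrm{ASN}\le CH$ and $\Reg/\varepsilon\le CH$ throughout $\cP(v,D)$.

\textup{(ii)} In one null environment of $\cP(v,D)$, every $\alpha$-valid design has $\mathrm{ASN}\ge\Reg/\varepsilon\ge H/24$.
\end{theorem}

The minimax value of $L_\lambda$ thus has order $(1+\lambda)H$, and the same design attains it for every $\lambda$. At this level of precision, worst-case sample size and worst-case exposure are not in conflict.

\section{Discussion}\label{sec5}

For constant mean differences, the effect of cross-arm dependence on minimax regret is summarized by the single number $\cR$. Three limitations remain. First, our policy comes from a minimax theorem and its constants are large, so an efficient implementation is open. Second, the lower bounds concern the class defined by Assumption~\ref{a2}, and a fully known noise law may permit smaller regret. Third, we have no matching upper bound in Theorem~\ref{sep}. Its construction reacts to the history, and we do not know whether drifting means that are fixed in advance can force the same loss.

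\appendix

\section{Technical results on networks}

\begin{proof}[Proof of Lemma \ref{dual}]
Let $\mathcal G=\{g:g_1=0,\ \osc(g)=1\}$, a compact set. A network is feasible exactly when $\cE\ge1$ on $\mathcal G$. For an optimal network and any admissible $Y$, this gives $\E\,\osc(Y)^2\le\E\,\cE(Y)\le\cR$. Conversely, let $w$ range over probability vectors on pairs and $\nu$ over finitely supported laws on $\mathcal G$. The finite-dimensional minimax theorem gives
\[
\frac1{\cR}=\max_w\min_{g\in\mathcal G}\sum_ew_e\frac{(\nabla_eg)^2}{v_e}=\min_\nu\max_e\frac{\E_\nu(\nabla_eg)^2}{v_e}.
\]
Let $g$ have the minimizing law. For the last claim, take $Y_i=z_i\cdot\zeta$ with $\zeta$ standard Gaussian.
\end{proof}

The next lemma shows that discarding arms never raises the cost.

\begin{lemma}\label{sub}
For $A\subseteq[1:d]$ with $|A|\ge2$, we have $\cR(v|_A)\le\cR$. Moreover, $A$ carries a network with at most $4d$ edges, resistances at most $1$, and cost $\sum_ec_ev_e\le9\cR$.
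\end{lemma}

\begin{proof}
The cost of a network is the sum of the energies of the coordinates of $i\mapsto z_i$. The Schur complement of an optimal network onto $A$ is a network whose energy at $g$ is the least energy of an extension of $g$. It has the same resistances within $A$ and no larger cost. By Theorem 1.1 of \citet{BSS12}, any network on $m$ vertices has a reweighted subnetwork with at most $4(m-1)$ edges whose energy lies between $\cE$ and $9\cE$. Apply this to the Schur complement.
\end{proof}

\begin{proof}[Proof of Lemma \ref{examples}]
In the first case, take $z_k=\sigma_k\mathbf e_k$ and $s^2=\sum_k\sigma_k^2$. Join every arm to an extra vertex at the origin with conductance $2$, and remove that vertex by Lemma~\ref{sub}. This gives $\cR\le2s^2$. Taking $Y=s\,\mathbf e_k$ with probability $\sigma_k^2/s^2$ gives $\cR\ge s^2$.

By Lemma~\ref{dual}, the second case is the Rademacher--Menshov inequality, whose proof uses only the increment bounds, together with Menshov's example of its sharpness \citep{KS89}.

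For a grid with $m$ points per side, the nearest neighbor network with unit conductances has cost of order $d/m^2$. Its largest resistance has order $m$, $\log m$ and $1$ for $r=1$, $r=2$ and $r\ge3$ \citep{Cha96}. Rescaling gives the upper bounds. For the lower bounds, use $\cR\ge\max v_{ij}$ if $r=1$, and $Y=c\sqrt d\,m^{-1}\mathbf e_k$ with $k$ uniform if $r\ge3$. If $r=2$, let $U$ be uniform on the square and $g(z)=\log(|z-U|+1/m)$. Then $\E|\nabla g(z)|^2\le C\log m$, and for large $m$ the oscillation of $g$ on the grid is at least $c\log m$. Take $Y_i=c\,g(z_i)/\sqrt{\log m}$.
\end{proof}

Now fix a network on $A$ with resistances at most $1$, and a root $o\in A$. Let $\mathcal H$ be the space of functions vanishing at $o$, with $\|g\|^2=\cE(g)$ and the associated inner product. Let $\mathbf L$ be the Laplacian restricted to $A\setminus\{o\}$, and let $G=\mathbf L^{-1}$ be the Green function, extended by zero at $o$. Writing $G_x=G(x,\cdot)$, we have
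\[
\langle g,G_x\rangle=g(x),\qquad\|G_x\|\le1,\qquad0\le G\le1.
\]

In this appendix and the next, $t\in[0,1]$ denotes a truncation height, and $u^x_t=G_x\wedge t$. A minimum of superharmonic functions is superharmonic, so $\kappa=\mathbf Lu^x_t\ge0$. Its total mass is $\sum_zc_{zo}u^x_t(z)\le\sum_zc_{zo}G_x(z)\le1$. Since $G_o=0$, the function $u^x_t=\sum_z\kappa(z)G_z$ is a convex combination of Green functions. Therefore
\begin{equation}\label{basic}
\|u^x_t\|^2\le t,\qquad\|u^x_t-u^{x'}_{t'}\|^2\le2\|u^x_t-u^{x'}_{t'}\|_\infty.
\end{equation}

\begin{lemma}\label{cover}
For every $y\in A$ and $0<r\le1$, the set $\{u^x_t:x\in A,\ 0\le t\le G(x,y)\}$ is a union of at most $Cr^{-14}$ sets of diameter at most $r$ in $\mathcal H$.
\end{lemma}

\begin{proof}
For a map $\Psi$ from $A$ into a Hilbert space, write $\cE(\Psi)=\sum_ec_e\|\nabla_e\Psi\|^2$.

\emph{Step 1: maps of small energy have small images.} We claim that $\Psi(A)$ is a union of at most $1+2\cE(\Psi)/\varrho^2$ sets of diameter at most $4\varrho$. Choose a maximal set of vertices, containing $o$, whose images are pairwise more than $2\varrho$ apart. For each such vertex $a\ne o$, the function $\psi_a=(\varrho-\|\Psi-\Psi(a)\|)_+$ lies in $\mathcal H$, so $\cE(\psi_a)\ge\psi_a(a)^2=\varrho^2$. The supports are disjoint, and each edge meets at most two of them. Hence $\sum_a\cE(\psi_a)\le2\cE(\Psi)$, which proves the claim.

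\emph{Step 2: a commutator identity.} For $g\in\mathcal H$, put $K_g(x,z)=G(x,z)(g(x)-g(z))$. With $\mathbf D=\mathrm{diag}(g)$, we have $K_g=\mathbf DG-G\mathbf D$. Thus $\mathbf LK_g\mathbf L=\mathbf L\mathbf D-\mathbf D\mathbf L$, whose entries are $c_{xz}(g(x)-g(z))$. The map $x\mapsto K_g(x,\cdot)\in\mathcal H$ therefore has energy
\[
\mathrm{tr}(K_g^\top\mathbf LK_g\mathbf L)=\sum_{x\ne z}c_{xz}G(x,z)(g(x)-g(z))^2\le2\cE(g).
\]

\emph{Step 3: a finite-dimensional approximation.} Fix $t$ and $\eta\in(0,1]$. Put $V=\{x:G(x,y)\ge t\}$ and $u=u^y_t$, so that $u=t$ on $V$. We use Maurey's sampling argument. An average of $m=\lceil\eta^{-2}\rceil$ independent samples from the convex combination that represents $u$ has mean squared distance at most $1/m$ from $u$. So there is a set $F$ with $|F|\le m$ such that the orthogonal projection $P$ onto $\mathrm{span}\{G_a:a\in F\}$ satisfies $\|u-Pu\|\le\eta$.

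Let $(\phi_i)$ be an orthonormal basis of this span and $\Phi(x)=(\phi_i(x))_i$. Then $\Phi(x)\cdot\Phi(z)=\langle PG_x,PG_z\rangle$ and $|\Phi|\le1$. The kernel $G(x,z)-\Phi(x)\cdot\Phi(z)$ reproduces the functions that vanish on $F\cup\{o\}$. It is the Green function killed on that set, and so is nonnegative. For $x\in V$,
\[
|\Phi(x)|^2\ge2\langle PG_x,u\rangle-\|u\|^2\ge2(t-\eta)-t.
\]
Consequently,
\begin{equation}\label{near}
G(x,z)\ge t-2\eta-|\Phi(x)-\Phi(z)|\qquad(x\in V,\ z\in A).
\end{equation}

\emph{Step 4: conclusion.} By Step 2, the map $\Psi(x)=(\Phi(x),(K_{\phi_i}(x,\cdot))_i)$ has energy at most $3m$. By Step 1, $V$ splits into at most $C\eta^{-6}$ classes on each of which $\Psi$ varies by at most $\eta^2$. Let $x,x'$ belong to one class. Since $\|\cdot\|_\infty\le\|\cdot\|$, for every $z$ we have
\[
\big|G(x,z)(\Phi(x)-\Phi(z))-G(x',z)(\Phi(x')-\Phi(z))\big|\le\eta^2,
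\]
and hence $|G(x,z)-G(x',z)|\,|\Phi(x)-\Phi(z)|\le2\eta^2$. If $|\Phi(x)-\Phi(z)|\ge\eta$, the two Green functions differ at $z$ by at most $2\eta$. Otherwise both are at least $t-4\eta$ there, by \eqref{near}. Thus $\|u^x_t-u^{x'}_t\|_\infty\le4\eta$.

Rounding $t$ down to a multiple of $\eta$, we cover the whole set by $C\eta^{-7}$ sets of diameter at most $6\eta$ in the supremum norm. Now use \eqref{basic} with $\eta=r^2/12$.
\end{proof}

\section{Proof of Proposition \ref{screen}}

We may assume $|A|\ge2$. It suffices to prove \eqref{acc} with $C\varepsilon^4$ on the right, since $\varepsilon$ can be rescaled. Take the network of Lemma~\ref{sub}, and let $w_e=c_ev_e/\sum_{e'}c_{e'}v_{e'}$. Denote the random environment by $\theta$, and put $f=(\mu-\mu_o)/\varepsilon\in\mathcal H$.

\subsection{The procedure}

Let $J=\lceil4\log_2\log_2(2d)\rceil$ and $M_j=2^{8j}$. Let $\cU$ consist of the functions $u^x_t$ with $t\in2^{-J}\mathbb Z\cap[0,1]$, and let $\cU_y$ consist of those with $t\le G(x,y)$. By Lemma~\ref{cover}, there are increasing sets $\cN_j(y)\subseteq\cU_y$, $1\le j<J$, such that $\cN_j(y)$ is an $M_j^{-1/2}$-net of $\cU_y$ with at most $2^{Cj}$ points. Put $\cN_J(y)=\cU$. Choose nondecreasing integers $p_j\ge16j$ with
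\[
2^{p_j}\ge(1+4^j)\max_y|\cN_j(y)|^2,\qquad p_j\le Cj\ \ (j<J),\qquad p_J\le C\log(2d).
\]
The choice of $J$ gives $\sum_jp_j2^{-j/4}\le C$ and $d\sum_jp_j4^j\le C\ell_d$.

A \emph{sweep} with intensity $s=(s_e)$ compares each edge $\lceil4s_ec_ev_e/(N\varepsilon^2)\rceil$ times. Let $Y_e$ be the average outcome divided by $\varepsilon$. Given $\theta$ and the past, $\sum_ec_eY_e\nabla_eu$ has mean $\langle f,u\rangle$ and variance at most
\[
|u|_s^2:=\sum_ec_e(\nabla_eu)^2/s_e.
\]
A \emph{round of level $j$} consists of $2p_j+1$ sweeps with the same intensity. Its estimate $\hat f(u)$ is the median of the sweep estimates, as in the median-of-means method \citep{NY83}. By Chebyshev's inequality and a union bound over sets of $p_j+1$ sweeps, its error exceeds $b|u|_s$ with probability at most $(2/b)^{2p_j+2}$. Hence
\begin{equation}\label{mom}
\E\big[|\hat f(u)-\langle f,u\rangle|^{p_j}\,\big|\,\theta,\text{past}\big]\le(4|u|_s)^{p_j}.
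\end{equation}

Put $\lambda^x_e=c_e(\nabla_eG_x)^2$, so that $\sum_e\lambda^x_e\le1$. From the current posterior, define
\[
B_j=\{e:\E[\lambda^{\xs}_e\mid\text{data}]>M_jw_e\},\qquad\text{so that } w(B_j)\le1/M_j.
\]
Let $t_j(x)$ be the largest $t\in2^{-j}\mathbb Z\cap[0,1]$ such that
\begin{equation}\label{front}
\sum_{e\notin B_j}c_e\big(\nabla_e(G_x-t)_+\big)^2>1/M_j,
\end{equation}
and let $t_j(x)=0$ if there is none. The grids are nested and $B_{j+1}\subseteq B_j$, so $t_1(x)\le\dots\le t_J(x)<1$. The procedure is as follows.

\begin{enumerate}
\item For each $j\in[1:J]$, run an \emph{initial} round of level $j$ with $s_e\equiv2^{-j/4}$, and set $\tau_j(x)=1$ for all $x$.
\item Compute all $B_j$ and $t_j$. Stop if $\Pp(t_j(\xs)<\tau_j(\xs)\mid\text{data})\le2^{-j}$ for every $j$.
\item Otherwise take the least $j$ for which this fails, and replace $\tau_j$ by $\tau_j\wedge t_j$. Run an \emph{adaptive} round of level $j$ with $s_e=2^j$ on $B_j$ and $s_e=2^j/M_j$ elsewhere. Return to step 2.
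\end{enumerate}

Each adaptive round lowers some $\tau_j(x)$ by at least $2^{-j}$, so the number of rounds is bounded.

\subsection{The cost}

Let $\nu_j$ be the number of adaptive rounds of level $j$. Each such round lowers $\tau_j(\xs)\in[0,1]$ by at least $4^{-j}$ in conditional expectation. Given the data at any time, the expected number still to come is therefore at most $4^j$. It follows that
\[
\E\nu_j\le4^j,\qquad\tfrac12\E\nu_j^2\le\sum_{k\ge1}\E\big[\mathbb I\{\nu_j\ge k\}(\nu_j-k+1)\big]\le16^j.
\]

For $e=\{x,y\}$, put $\delta_e=\delta_x+\delta_y$, and let $Z=(\sum_ew_e\delta_e^2)^{1/2}$. One sweep adds at most
\[
\frac{36\cR}{N\varepsilon^2}\sum_es_ew_e\delta_e+\sum_e\delta_e
\]
to the sum in \eqref{cost}. In an initial round, $\sum_es_ew_e\delta_e\le2^{-j/4}Z$. In an adaptive round, the Cauchy--Schwarz inequality bounds this sum by $2^j(M_j^{-1/2}+M_j^{-1})Z\le2^{1-3j}Z$. With $\bar\delta=\max_x\|\delta_x\|_2$, we have $\|Z\|_2\le2\bar\delta$ and $\|\sum_e\delta_e\|_2\le8d\bar\delta$. Since $\|\nu_j\|_2\le2\cdot4^j$, the expected total is at most
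\[
C\bar\delta\sum_jp_j\Big(\frac{\cR}{N\varepsilon^2}2^{-j/4}+4^jd\Big).
\]
This proves \eqref{cost}.

\subsection{The accuracy}

From now on, $B_j$, $t_j$ and $\tau_j$ have their final values. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\cF$, with associated $f'$ and best arm $x'$. The symmetry between $\theta$ and $\theta'$ is used as in the analysis of posterior sampling \citep{RV14}. Put $h=f-f'$. We shall show that $\|h(\xs)\|_4\le C$.

\emph{Step 1: errors attached to a vertex.} Let $\Gamma_j(y)$ be the maximum of
\[
|\hat f(a-b)-\langle f,a-b\rangle|\,/\,|a-b|_s
\]
over all rounds of level $j$ and all distinct $a,b\in\cN_j(y)$, with an empty maximum equal to zero. By \eqref{mom},
\[
\E[\Gamma_j(y)^{p_j}\mid\theta]\le(1+\E[\nu_j\mid\theta])\,|\cN_j(y)|^2\,4^{p_j}.
\]
Let $\omega_y\ge0$ be weights that depend only on $\theta$ and sum to at most $1$. The choice of $p_j$ gives $\E\sum_y\omega_y\Gamma_j(y)^{p_j}\le8^{p_j}$. Put $\Lambda_j=\sum_{i=j}^J2^{j-i}\Gamma_i$. Since $p_i\ge p_j$ for $i\ge j$, Minkowski's inequality gives
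\begin{equation}\label{lam}
\E\sum_y\omega_y\Lambda_j(y)^{p_j}\le16^{p_j}.
\end{equation}
Define $\Gamma_j'$ and $\Lambda_j'$ with $f'$ in place of $f$. By symmetry, \eqref{lam} holds for $\Lambda'_j$ when the weights are nonrandom. Put $\bar\Lambda_j=\Lambda_j+\Lambda_j'$.

\emph{Step 2: chaining.} We claim that, for every round of level $j$, with intensity $s$,
\begin{equation}\label{chain}
|\langle h,u-u'\rangle|\le C\bar\Lambda_j(y)\big(|u-u'|_s+2^{-j/2}\big)\qquad(u,u'\in\cU_y),
\end{equation}
and that for $j=J$ this holds for all $u,u'\in\cU$.

For $a,b\in\cN_j(y)$, we have $|\langle h,a-b\rangle|\le(\Gamma_j+\Gamma_j')(y)|a-b|_s$. This settles the case $j=J$. For $j<J$, let $\Pi_iu$ be a nearest point to $u$ in $\cN_i(y)$, so that $\Pi_Ju=u$. For $i>j$, the initial round of level $i$ gives
\[
|\langle h,\Pi_iu-\Pi_{i-1}u\rangle|\le(\Gamma_i+\Gamma_i')(y)\,2^{i/8}\cdot2M_{i-1}^{-1/2}\le32\cdot2^{-3i}(\Gamma_i+\Gamma'_i)(y).
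\]
Every round of level $j$ has $s_e\ge2^j/M_j$, so $|u-\Pi_ju|_s\le2^{-j/2}$. The same bounds hold for $u'$, and summing them proves \eqref{chain}.

\emph{Step 3: choosing the vertex.} For $j<J$, define
\[
W_j(x)=\min\{\bar\Lambda_j(y):G(x,y)\ge t_{j+1}(x)\}
\]
if $t_{j+1}(x)>0$, and $W_j(x)=0$ otherwise. Let $W_J(x)=\bar\Lambda_J$, which does not depend on any vertex. We claim that
\begin{equation}\label{W}
\|W_j(\xs)\|_{16}\le C.
\end{equation}
For $j=J$ this follows from \eqref{lam}. Let $j<J$ and $p=p_j$. If $t=t_{j+1}(x)>0$, then \eqref{front} holds at level $j+1$. Each edge that contributes to it has an endpoint $y$ with $G(x,y)>t$, and contributes at most $\lambda^x_e$. Thus
\[
W_j(x)^p\le2^pM_{j+1}\sum_{e\notin B_{j+1}}\lambda^x_e\sum_{y\in e}\big(\Lambda_j(y)^p+\Lambda'_j(y)^p\big).
\]
Set $x=\xs$ and take expectations. For the terms with $\Lambda_j$, extend the sum to all edges. The weights then depend only on $\theta$, and \eqref{lam} gives at most $2\cdot16^p$. For the terms with $\Lambda_j'$, condition on $(\cF,\theta')$. The conditional mean of $\lambda_e^{\xs}$ is at most $M_{j+1}w_e$ outside $B_{j+1}$, so these terms give at most $2M_{j+1}16^p$. Hence $\E W_j(\xs)^p\le4M_{j+1}^2\,32^p$. Since $M_{j+1}^2\le4^p$ and $p\ge16$, \eqref{W} follows.

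\emph{Step 4: decomposing the Green function.} Let $k(x)$ be the least $k\in[1:J+1]$ such that $t_j(x)\ge\tau_j(x)$ for all $k\le j\le J$. The stopping rule gives $\Pp(k(\xs)\ge j)\le2^{2-j}$. Fix $x$, omit it from the notation, and put $t_{J+1}=1$. Since $u_1=G_x$,
\[
h(x)=\langle h,u_{t_k}\rangle+\sum_{j=k}^J\langle h,u_{t_{j+1}}-u_{t_j}\rangle.
\]
For the first term, use \eqref{chain} with $u'=0$ and the initial round of level $j=k\wedge J$. This gives the bound $C2^{j/8}W_j(x)$.

Split the $j$th term of the sum at $t'=(t_j+2^{-j})\wedge t_{j+1}$. By \eqref{basic}, the initial round of level $j$ has $|u_{t'}-u_{t_j}|_s\le\sqrt2\,2^{-3j/8}$. Since $\tau_j\le t_j<1$, the value $\tau_j$ was set in some adaptive round of level $j$. By maximality in \eqref{front}, the function $(G_x-\tau_j-2^{-j})_+$ has energy at most $1/M_j$ outside the set $B_j$ used in that round. The function $u_{t_{j+1}}-u_{t'}$ is either zero or a further truncation of it. For that round, therefore,
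\[
|u_{t_{j+1}}-u_{t'}|_s^2\le2^{-j}+\frac{M_j}{2^j}\cdot\frac1{M_j}=2^{1-j}.
\]
For $j<J$, the functions $u_{t_j},u_{t'},u_{t_{j+1}}$ all lie in $\cU_y$ whenever $G(x,y)\ge t_{j+1}$, and they vanish if $t_{j+1}=0$. Applying \eqref{chain} to both pieces, we obtain
\[
|h(x)|\le C\sum_{j=1}^JW_j(x)\big(2^{-3j/8}+2^{j/8}\,\mathbb I\{k(x)\ge j\}\big).
\]
H\"older's inequality and \eqref{W} now give $\|h(\xs)\|_4\le C\sum_j(2^{-3j/8}+2^{j/8-3j/16})\le C$.

By symmetry, $\|h(x')\|_4\le C$ as well. Since $f'(x')\ge f'(\xs)$,
\[
0\le\delta_{x'}/\varepsilon=f(\xs)-f(x')\le h(\xs)-h(x').
\]
Finally, conditional independence gives $\E\rho_{\xs}^4=\E\rho_{x'}^4=\E\delta_{x'}^4\le C\varepsilon^4$. \qed

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{main}(i)}

We first bound the Bayes regret for a finitely supported prior and then apply a minimax theorem. This route was used for bandits by \citet{BDKP15} and \citet{LS19}.

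Put $\varepsilon_m=4^m\sqrt{\cR/n}$, and let $m_0\ge0$ be least with $\varepsilon_{m_0}\ge D$. Start from $A_{m_0}=[1:d]$ and run epochs $m=m_0,\dots,0$. In epoch $m$, apply Proposition~\ref{screen} to $A_m$ with accuracy $\varepsilon_m$, using the current posterior as the prior. Let $\hat x$ minimize $\rho_x$ over $A_m$. If $m\ge1$, put
\[
A_{m-1}=\{\hat x\}\cup\{x\in A_m:\rho_x\le2^m\varepsilon_m\}.
\]
After epoch $0$, pull its $\hat x$ forever. The actual policy stops after $T$ stages, which can only reduce the nonnegative costs below.

By \eqref{acc}, $\E\delta_{\hat x}^4=\E\rho_{\hat x}^4\le\varepsilon_m^4$ and $\Pp(\xs\notin A_{m-1})\le2^{-4m}$. H\"older's inequality gives
\[
\E\Big[\max_{A_m}\mu-\max_{A_{m-1}}\mu\Big]\le\E\big[\delta_{\hat x}\mathbb I\{\xs\notin A_{m-1}\}\big]\le2^{-m}\sqrt{\cR/n}.
\]
Over $n$ pulls, these losses and the gap of the final arm within $A_0$ contribute at most $2\sqrt{n\cR}$ to the regret.

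The rest of the regret is at most $N$ times the sum of the costs \eqref{cost}. At the start of epoch $m-1$, the posterior $L^2$ gaps within $A_{m-1}$ are at most $D$. They are also at most $\max(2^m\varepsilon_m,\rho_{\hat x})$, whose mean is at most $2^{m+1}\varepsilon_m$. That epoch therefore contributes at most
\[
C\cR\,2^m\varepsilon_m/\varepsilon_{m-1}^2+CND\ell_d\le C2^{-m}\sqrt{n\cR}+CND\ell_d.
\]
The first epoch contributes at most $C\sqrt{n\cR}+CND\ell_d$, because $D\le\varepsilon_{m_0}$. Summing over epochs gives the stated bound for the Bayes regret.

Now consider policies that, at each stage, either make a comparison or pull a single arm and ignore the result. There are finitely many actions and countably many histories. Represent a randomized policy by the product of its action probabilities along each history. These arrays form a compact convex subset of a countable power of $[0,1]$. In each environment, the regret is a linear function of the array with summable coefficients, and so is continuous. The theorem of \citet{Fan53} permits the exchange of minimum and supremum for a function that is continuous and convex on a compact convex set and concave in its other argument. Apply it with finitely supported priors as the other argument. We obtain one policy that satisfies the bound in every environment. \qed

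\subsection{Proofs of Theorems \ref{main}(ii) and \ref{test}(ii)}

Let $g$, with law $\nu$, be as in Lemma~\ref{dual}, and put $\Sigma=\cR\,\E_\nu gg^\top$. Let $\Pp_\mu$ be the law of the experiment when the latent vectors are $\mathcal N(\mu,\Sigma)$. Assumption~\ref{a2} holds.

Suppose that a latent vector is observed on the set of arms $S$. Each value of $g_S$ lies in the range of $\Sigma_S$. A shift of the mean by $\pm ag$ therefore has Kullback--Leibler divergence $\frac12a^2g_S^\top\Sigma_S^+g_S$. Its $\nu$-average is $a^2\,\mathrm{rank}(\Sigma_S)/(2\cR)$, and the rank is at most $|S\setminus\{1\}|$ because $g_1=0$. Let $n^-$ count the pulls of arms other than $1$. By the chain rule, for any choice of signs depending on $g$,
\begin{equation}\label{KL}
\E_\nu\mathrm{KL}(\Pp_\mu\,\|\,\Pp_{\mu\pm ag})\le\frac{a^2\,\E_\mu n^-}{2\cR}.
\end{equation}

For Theorem~\ref{main}(ii), take $\mu=0$ and $a=\frac12\sqrt{\cR/n}\le D$. By \eqref{KL}, Pinsker's inequality and the triangle inequality, there is a $g$ for which $\Pp_{ag}$ and $\Pp_{-ag}$ are within total variation distance $1/2$. The gaps of any arm in these two environments add up to $a$. The two regrets therefore add up to at least $an/2$, and one of them is at least $\frac18\sqrt{n\cR}$.

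For Theorem~\ref{test}(ii), assume $5\varepsilon\le D$, and take $\mu=(0,-\varepsilon,\dots,-\varepsilon)$ and $a=4\varepsilon$. Choose the sign so that $\max_k(\pm g_k)\ge1/2$. Then $\mu$ satisfies $H_0$ and $\mu\pm ag$ satisfies $H_1$. By data processing, each divergence in \eqref{KL} is at least
\[
(1-2\alpha)\log\frac{1-\alpha}\alpha\ge\tfrac13\log\frac1\alpha.
\]
Thus $\E_\mu n^-\ge H/24$. In this environment, $\mathrm{ASN}\ge\E_\mu n^-=\Reg/\varepsilon$. \qed

\subsection{Proof of Theorem \ref{test}(i)}

Let $T_0=\lceil C_1\cR/(N\varepsilon^2)\rceil$. If the universal constant $C_1\ge640$ is large enough and $\varepsilon$ is small enough, the policy of Theorem~\ref{main}(i) with horizon $T_0$ has regret at most $NT_0\varepsilon/40$. Run it, and let $\hat x$ be the arm of a uniformly chosen pull. Then $\E\Delta_{\hat x}\le\varepsilon/40$, so $\Pp(\Delta_{\hat x}>\varepsilon/4)\le1/10$.

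If $\hat x=1$, vote for $H_0$. Otherwise compare $\hat x$ with arm $1$ at most $T_0$ times. Stop and vote for $H_1$ as soon as the sum of the outcomes reaches $T_0\varepsilon/2$, and vote for $H_0$ if it never does. Each outcome has variance at most $4\cR/N$. By Kolmogorov's inequality, the centered sums stay within $T_0\varepsilon/4$ of zero with probability at least $9/10$. The vote is therefore wrong with probability at most $1/5$ under either hypothesis.

If $\tau$ comparisons are made, their regret is at most $N\E[\tau(2\Delta_{\hat x}+\mu_{\hat x}-\mu_1)]$. By optional stopping, $\E[\tau(\mu_{\hat x}-\mu_1)]$ is the mean of the stopped sum. Bounding the last outcome by the largest one, this mean is at most $T_0\varepsilon/2+D+(4T_0\cR/N)^{1/2}$. For small $\varepsilon$, one vote thus costs at most $C\cR/\varepsilon^2$ pulls and $C\cR/\varepsilon$ regret.

These bounds hold conditionally on earlier votes. By the Azuma--Hoeffding inequality, the majority of $\lceil C\log(1/\alpha)\rceil$ votes is $\alpha$-valid. \qed

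\subsection{Proof of Corollary \ref{unknown}}

For each pair, collect $2\lceil\log n\rceil+1$ blocks of $\lceil n^{1/4}\rceil$ paired differences. Let $\tilde v_{ij}$ be the median of the sample variances of the blocks. Its law does not depend on $\mu$ or $(b_t)$. Each sample variance is consistent, so $v/2\le\tilde v\le2v$ holds entrywise outside an event of probability $o(1/n)$.

Choose a variogram $\hat v$ with rational entries and $2\tilde v\le\hat v\le9\tilde v$ if one exists, and any variogram otherwise. On the good event, a rational variogram close to $4.2v$ qualifies, and every such choice satisfies $v\le\hat v\le18v$. Run the policy of Theorem~\ref{main}(i) for $\hat v$ in the remaining stages. The pilot and the bad event cost $o(\sqrt n)$. On the good event, the environment lies in $\cP(\hat v,D)$ and $\cR(v)\le\cR(\hat v)\le18\cR(v)$. \qed

\subsection{Proof of Theorem \ref{sep}}

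We hide a peak at a random arm. Its shape moves from fine to coarse spatial scales over time, and a scale is switched off whenever the policy samples it heavily.

\emph{The environments.} Fix a policy. For a dyadic square $Q$ of side $2^{-l}$, put $\psi_Q(z)=(1-2^l\,\mathrm{dist}(z,Q))_+$ and $Q^*=\{\psi_Q>0\}$. Let $m_t(Q)$ be the conditional probability, given the history, that the policy pulls an arm in $Q^*$ at stage $t$. Call $Q$ \emph{active} if $m_t(Q)\le K4^{-l}$, where $K$ is a constant chosen below. A point lies in at most nine sets $Q^*$ of a given level, so at most a fraction $18/K$ of the squares of that level are inactive.

Divide time into $L$ blocks of length $\tau=\lfloor T/L\rfloor$, and use zero means in any remaining stages. In block $b$, put $F_t=L+1-b$. Let $l_*=\lceil\log_4K\rceil$, and let $Q_l(x)$ be the square of level $l$ that contains $z_x$. Environment $x$ has conditional means $f^x_t(z_k)$, where
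\[
f_t^x=\sum_{l=l_*}^{F_t}y_{tl}\,\mathbb I\{Q_l(x)\text{ active}\}\,\psi_{Q_l(x)},\qquad y_{tl}=\frac a{F_t-l+1},\qquad a^2=\frac{c_0}{K\tau\log L}.
\]
Set $y_{tl}=0$ for other $l$. The noise of arm $k$ is $z_k\cdot\zeta+\beta\zeta_0$, with $(\zeta,\zeta_0)$ standard Gaussian in $\mathbb R^3$. For large $T$, each $f^x_t$ is bounded by $1$ and is $\frac12$-Lipschitz, so these environments lie in $\cP^{\rm h}(v)$.

\emph{A second moment bound.} Let $\mathcal L^x_t$ be the likelihood ratio of the first $t$ stages with respect to the environment with zero means, whose expectation is $\E_0$. Given the history and the action at stage $t$, the product of the new factors of $\mathcal L^x_t$ and $\mathcal L^{x'}_t$ has mean $e^I$, where $I$ is the inner product of the two observed mean vectors under the inverse noise covariance. As $\beta\to\infty$, $I$ tends to
\[
I_\infty=\nabla_ef^x_t\,\nabla_ef^{x'}_t/v_e
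\]
if the action is a pair $e$ of distinct arms, and to $I_\infty=0$ otherwise. Fix $\beta$ so large that always $|I-I_\infty|\le1/(8T)$. Then $|I|\le1$, and so $e^I\le1+2|I|$.

Let $l_0$ be the largest integer $l\le L$ with $|z_x-z_{x'}|\le8\cdot2^{-l}$. Consider active squares $Q=Q_l(x)$ and $Q'=Q_{l'}(x')$ with $l\ge l'$. The slope $|\nabla_e\psi_Q|/\sqrt{v_e}$ is at most $2^l$. It vanishes unless $e$ has an endpoint in $Q^*$, an event of conditional probability at most $K4^{-l}$. On that event, the slope of $\psi_{Q'}$ is at most $2^{l'\wedge l_0}$. Indeed, if $l'>l_0$, then $Q^*$ and $Q'^*$ are at distance at least $2^{-l_0}$. The conditional mean of the product of the two slopes is thus at most
\[
K2^{-l+(l'\wedge l_0)}\le K\,2^{-|l-l'|/2}\,2^{-(l-l_0)_+/4}\,2^{-(l'-l_0)_+/4}.
\]
The right side is symmetric, so it also covers $l<l'$. Summing over $l$ and $l'$ gives
\[
\E_0[\,|I_\infty|\mid\text{history}]\le CK\sum_ly_{tl}^2\,2^{-(l-l_0)_+/2}.
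\]
Moreover, $\sum_{s\le t}y_{sl}^2$ is at most $2\tau a^2/(F_t-l+1)$ for $l\le F_t$, and at most $2\tau a^2$ for every $l$. For a small universal $c_0$, iteration over stages yields
\[
\E_0\mathcal L^x_t\mathcal L^{x'}_t\le\exp\big\{\tfrac14+CK\tau a^2\big(\log L+(l_0-F_t)_+\big)\big\}\le2^{1+(l_0-F_t)_+}.
\]
Let $Q$ have level $l\le F_t$, and let $x,x'$ be independent uniform arms in $Q$. Then $\Pp(l_0\ge l+k)\le C4^{-k}$. The average $\mathcal L^Q_t$ of $\mathcal L^x_t$ over the arms in $Q$ therefore satisfies $\E_0(\mathcal L_t^Q)^2\le C_2$, where $C_2\ge1$ does not depend on $K$.

\emph{The regret.} Draw $x$ uniformly and use environment $x$. Let $\mathcal Q$ be a collection of squares of level $l\le F_t$ that is determined by the first $t$ stages and contains at most a fraction $\gamma$ of them. By the Cauchy--Schwarz inequality,
\[
\Pp(Q_l(x)\in\mathcal Q)=4^{-l}\sum_Q\E_0\big[\mathcal L^Q_t\,\mathbb I\{Q\in\mathcal Q\}\big]\le\sqrt{C_2\gamma}.
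\]
Apply this to the squares that are inactive at stage $t$ or for which an arm in $Q^*$ is pulled at stage $t$. For $l\ge l_*$, their fraction is at most $18/K+18\cdot4^{-l}\le36/K$. Choose $K=144C_2$. With probability at least $1/2$, level $l$ then adds $y_{tl}$ to the mean of $x$ and nothing to the means of the pulled arms. Its contribution to the regret against $x$ is never negative. Averaged over $x$, the regret is therefore at least
\[
\sum_{t,l}y_{tl}\ge c\,\tau aL\log L\ge c\sqrt{TL\log L}
\]
when $L\ge C$. Lemma~\ref{examples} gives $\cR\le CL$, which completes the proof. \qed

\end{document}
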